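# THE PRICE OF DISTRIBUTION-FREE ESTIMATION OF MULTIVARIATE SCATTER

Claude

*Autonomous unpublished manuscript*

Tyler's estimator of scatter discards the lengths of the observations and is asymptotically minimax over elliptical populations. This paper bounds, in finite samples, what is lost by discarding the lengths at each individual population. The center is assumed known.

The main result concerns $m\times m$ scatter matrices with trace $m$ and eigenvalues in a fixed interval $[1/K,K]$, under squared Frobenius loss or entropy loss. Every estimator based on $n$ observations, even one that uses the radial law, is matched at all such matrices simultaneously by a distribution-free estimator based on $n+N$ observations, up to an additive term $C_K(1+n/N)\log(m+\Lambda)$. Here $\Lambda$ is the total variation of the density of the log-radius. A version holds for arbitrary radial laws, with the risk of the competitor replaced by its supremum over a small neighborhood. For Frobenius loss the logarithm cannot be improved in general.

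For unrestricted scatter matrices and an invariant loss, an information inequality with explicit, nearly attained constants is proven for all radial laws. It implies that, when $m\to\infty$ and $\limsup m/n<1$, Tyler's estimator is efficient among equivariant estimators along every sequence of radial laws if and only if $n/m^2\to0$.

*Key words and phrases.* Aggregation, complete class, distribution-free, elliptical distribution, high dimension, information inequality, Tyler's $M$-estimator.

**1. Introduction and summary.** Let $\mathbf x_1,\mathbf x_2,\dots$ be a random sample from an $m$-variate elliptical population, $m\ge2$, with known center $\mathbf 0$. Each observation can be written as

$$\mathbf x=rV^{1/2}\mathbf u, \tag{1.1}$$

where $V$ is symmetric positive definite, $\mathbf u$ is uniform on the unit sphere, and $r>0$ is independent of $\mathbf u$. The distribution $g$ of $r$ is called the radial law. It need not have moments or a density. An estimator is distribution-free if its distribution does not depend on $g$. This is the case for every function of the signs $\boldsymbol\theta_i=\mathbf x_i/\|\mathbf x_i\|$.

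The principal example is the estimator $V_n$ of Tyler (1987), which solves

$$m\operatorname{ave}\{\mathbf x_i\mathbf x_i'/\mathbf x_i'V_n^{-1}\mathbf x_i\}=V_n,\qquad \operatorname{tr}(V_n)=m. \tag{1.2}$$

It exists and is unique with probability one when $n>m$ (Kent and Tyler (1988)). Remark 3.1 of Tyler's paper shows that its asymptotic variance is minimax over radial laws.

That property concerns the least favorable populations. For fixed $m$ and a smooth $g$, the variance formula of Tyler (1983) gives $V_n$ the efficiency $1/(1+J/m^2)$ relative to maximum likelihood, where $J$ is the Fisher information for location of $\log r$. This can be arbitrarily small. Hallin, Oja and Paindaveine (2006) regain efficiency by using the ranks of the radii. Thus, in the classical theory, one must choose between being distribution-free and being efficient.

Work in high dimension has mainly taken the normal population as its benchmark. Dümbgen (1998) and Zhang, Cheng and Singer (2016) show that $V_n$ is close to a normal sample covariance matrix. Lau and Ramachandran (2025), improving on Franks and Moitra (2020), obtain the normal-theory error bound up to a constant factor. Goes, Lerman and Nadler (2020) and Romanov, Kur and Nadler (2023) obtain normal-theory rates under sparsity. These results leave open whether a statistician who knows a favorable $g$ could do much better. For instance, if $r\equiv1$, the Fisher information is infinite and $m(m+1)/2$ observations determine $V$ exactly.

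Section 2 shows that the distribution-free estimators are nearly a complete class. Suppose $\operatorname{tr}(V)=m$, the eigenvalues of $V$ lie in $[1/K,K]$, and the density of $\log r$ has total variation $\Lambda$. For any estimator $\hat V$ based on $n$ observations, Theorem 2.1 gives a function $\tilde V$ of $n+N$ signs such that, for all these $V$,

$$E\|\tilde V-V\|^2\le E\|\hat V-V\|^2+C_K(1+n/N)\log(m+\Lambda). \tag{1.3}$$

The norm is the unnormalized Frobenius norm, and the same holds for entropy loss. The theorem also has a version with no condition on $g$.

The leading constant in (1.3) is one, and the inequality holds pointwise in $V$. Hence $\tilde V$ inherits whatever advantage $\hat V$ draws from sparsity, banding, shrinkage or other structure. In many high-dimensional problems the risk grows as a power of $m$, and the last term is then negligible for some $N=o(n)$, provided $\Lambda$ is polynomial in $m$. Corollary 2.1 gives the consequence for minimax risks, and Theorem 2.2 shows that the logarithm is needed.

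Section 3 removes the restriction on the eigenvalues and finds explicit constants for equivariant estimators. Let

$$p=\tfrac12(m-1)(m+2)$$

be the number of shape parameters. Under the invariant loss (3.1), the sample covariance matrix of a normal sample has risk $2p/(n-m-1)$. For $n\ge m+5$, Theorem 3.1 shows that no equivariant estimator, at any radial law, has risk below

$$\Big(1-\frac2m\Big)\frac{2(p-n)}{n-m-1}.$$

When $r\equiv1$, the risk $2(p+1-n)_+/(n-m-1)$ is attained exactly. In effect, each radius is worth at most one parameter. Section 4 deduces that the guaranteed efficiency of Tyler's estimator in high dimension is $(1-2n/m^2)_+$.

The proof of Theorem 2.1 runs $\hat V$ on every possible assignment of lengths to the observed signs and combines the results by means of further signs. Guessing a short message and then selecting among the outcomes is the principle behind the compression schemes of Ashtiani et al. (2020). The combination step is the $Q$-aggregation of Dai, Rigollet and Zhang (2012) and Lecué and Rigollet (2014). The additional point here is that $n$ exact lengths cost only about $n\log m$ in entropy once $V$ is perturbed by a polynomially small amount.

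Section 3 combines an integration by parts of the type in Haff (1979) with the matrix Brascamp–Lieb argument of Cordero-Erausquin (2019). The convex sets that appear there also arise in ellipsoid fitting, where the question is whether they are empty; see Bandeira and Maillard (2023) and Koehler and Sohn (2026).

**2. An approximate complete class theorem.** For symmetric matrices, let $\langle A,B\rangle=\operatorname{tr}(AB)$, with norm $\|A\|$. The operator norm is $\|A\|_{\rm op}$ and the determinant is $|A|$. Fix $K\ge2$, and let $\mathscr V_K$ be the set of symmetric matrices with trace $m$ and eigenvalues in $[1/K,K]$. In this section, $C$ and $c$ are positive constants that depend only on $K$ and may change from line to line.

The loss is either

$$L_1(\hat V,V)=\|\hat V-V\|^2\quad\text{or}\quad L_2(\hat V,V)=\operatorname{tr}(\hat V^{-1}V)-\log|\hat V^{-1}V|-m.$$

The risk under (1.1) is $R_g(\hat V,V)$, and the subscript is dropped for distribution-free estimators.

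If $\log r$ has a density of bounded variation, let $\Lambda$ be the total variation of that density. For the normal distribution and all its scale mixtures, $\Lambda=O(m^{1/2})$. For the uniform distribution on a solid ellipsoid, $\Lambda=2m$. In general $\Lambda\le J^{1/2}$.

THEOREM 2.1. *Let $m\ge2$ and $n,N\ge1$, and let the loss be $L_1$ or $L_2$. For every radial law $g$ and every estimator $\hat V$ based on $\mathbf x_1,\dots,\mathbf x_n$, there is an estimator $\tilde V$ based only on $\boldsymbol\theta_1,\dots,\boldsymbol\theta_{n+N}$ with the following properties.*

(i) *For all $V\in\mathscr V_K$ and $0<\rho\le1/(2K)$,*

$$R(\tilde V,V)\le\sup_{\operatorname{tr}(H)=0,\ \|H\|\le\rho}R_g(\hat V,V+H)+C(1+n/N)\log(m/\rho).$$

(ii) *If $\Lambda<\infty$, then for all $V\in\mathscr V_K$,*

$$R(\tilde V,V)\le R_g(\hat V,V)+C(1+n/N)\log(m+\Lambda).$$

The supremum in (i) cannot be omitted. When $r\equiv1$, a single observation identifies $V$ within any prescribed countable set. Part (i) says that gains of this kind do not persist over neighborhoods, even those of radius $m^{-100}$.

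The two losses are first put in a common form. Let $\mathscr B$ be the set of symmetric matrices with eigenvalues in $[1/(2K),2K]$. In an eigenbasis of $\hat V$, with eigenvalues $\lambda_j$, the losses depend on the $\lambda_j$ through $\sum(\lambda_j-V_{jj})^2$ and $\sum(V_{jj}/\lambda_j+\log\lambda_j)$, respectively. For $V\in\mathscr B$, moving each $\lambda_j$ to the nearest point of $[1/(2K),2K]$ therefore increases neither loss. So assume $\hat V\in\mathscr B$.

For $L_1$, put $A=2\hat V$ and $\Phi(A)=\|A\|^2/4$. For $L_2$, put $A=-\hat V^{-1}$ and $\Phi(A)=-\log|{-A}|$. In both cases the loss has the form

$$\ell(A,V)=\Phi(A)-\langle A,V\rangle+\Psi(V).$$

The action $A$ ranges over a compact convex set $\mathscr A$ on which $\|A\|_{\rm op}\le4K$ and the Hessian of $\Phi$ is at least $\mu=1/(4K^2)$. For $A\in\mathscr A$ and $V,V+H\in\mathscr B$,

$$0\le\ell(A,V)\le Cm,\qquad |\ell(A,V+H)-\ell(A,V)|\le Cm^{1/2}\|H\|. \tag{2.1}$$

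Also $L_2\le CL_1$ on $\mathscr B\times\mathscr B$. Since $L_2/2$ is a Kullback–Leibler divergence between normal laws, Pinsker's inequality gives

$$d_{\rm TV}\{\mathscr L_V(\boldsymbol\theta),\mathscr L_{V+H}(\boldsymbol\theta)\}\le C\|H\|. \tag{2.2}$$

Three lemmas are needed. Throughout, $\mathbf z$ is a standard normal vector.

LEMMA 2.1. *Let $V\in\mathscr V_K$ and $S=mE(\boldsymbol{\theta\theta}')$. Then $\|S-V\|\le Cm^{-1/2}$. For symmetric $B$ with $\|B\|_{\rm op}\le c$,*

$$E\exp\langle B,m\boldsymbol{\theta\theta}'-S\rangle\le\exp(C\|B\|^2).$$

PROOF. The uniform law on the sphere satisfies the logarithmic Sobolev inequality with constant $1/(m-1)$ (Mueller and Weissler (1982)). By Bobkov and Götze (1999), this implies for smooth $f$ that

$$E\exp\{f(\mathbf u)-Ef(\mathbf u)\}\le E\exp\{\|\nabla f(\mathbf u)\|^2/(m-1)\}. \tag{2.3}$$

Take $V$ diagonal with entries $v_j$, and let $Q=\mathbf u'V\mathbf u\ge1/K$. Then $EQ=1$, and (2.3) applied to multiples of $Q$ gives $E(Q-1)^4\le Cm^{-2}$. The matrix $S$ is diagonal, with $S_{jj}=mv_jE(u_j^2/Q)$. Now

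$$\frac1Q=1-(Q-1)+\frac{(Q-1)^2}Q,\qquad mE\{u_j^2(Q-1)\}=\frac{2(v_j-1)}{m+2},$$

and $mE\{u_j^2(Q-1)^2\}\le C/m$ by the Cauchy–Schwarz inequality. Hence $|S_{jj}-v_j|\le C/m$, which proves the first statement.

For the second, let $M=V^{1/2}BV^{1/2}$ and $f(\mathbf u)=m\mathbf u'M\mathbf u/Q=\langle B,m\boldsymbol{\theta\theta}'\rangle$. Then $\|\nabla f\|\le Cm\|M\mathbf u\|$. Applying Jensen's inequality to $\|\mathbf z\|^2$, the right side of (2.3) is at most

$$E\exp(Cm\,\mathbf u'M^2\mathbf u)\le E\exp(C\mathbf z'M^2\mathbf z)=|I-2CM^2|^{-1/2}.$$

This is at most $\exp(2C\|M\|^2)$ when $4C\|M\|_{\rm op}^2\le1$. □

LEMMA 2.2. *Let $\pi_0$ be a probability measure on a cube $\mathscr Q$, and let $\mathbf q\mapsto A(\mathbf q)\in\mathscr A$ be measurable. There is an action $\tilde A\in\mathscr A$, computed from $N$ signs, such that for every $V\in\mathscr V_K$ and every probability measure $\pi$ on $\mathscr Q$,*

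$$E\ell(\tilde A,V)\le\int\ell(A(\mathbf q),V)\,d\pi+CD(\pi)/N+C.$$

*Here $D(\pi)$ is the Kullback–Leibler divergence of $\pi$ from $\pi_0$.*

PROOF. Let $\hat S=m\operatorname{ave}(\boldsymbol\theta_i\boldsymbol\theta_i')$ over the $N$ signs, let $A_\pi=\int A\,d\pi$, and let $\beta=C_0/N$. Define

$$F(\pi)=\tfrac12\Phi(A_\pi)+\tfrac12\int\Phi(A)\,d\pi-\langle A_\pi,\hat S\rangle+\beta D(\pi).$$

The sublevel sets of $D$ are weakly compact in $L^1(\pi_0)$, the other terms are weakly continuous, and $F$ is strictly convex. So $F$ has a unique minimizer $\hat\pi$. Put $\tilde A=A_{\hat\pi}$.

Assume $D(\pi)<\infty$. Strong convexity of $\Phi$ gives

$$F(\pi)\ge F(\hat\pi)+\frac\mu4\|\tilde A-A_\pi\|^2,\qquad \int\Phi(A)\,d\hat\pi\ge\Phi(\tilde A)+\frac\mu2\int\|A-\tilde A\|^2d\hat\pi.$$

Combining these with $\Phi(A_\pi)\le\int\Phi(A)\,d\pi$ yields

$$\ell(\tilde A,V)-\int\ell(A,V)\,d\pi-\beta D(\pi)\le\langle\tilde A-A_\pi,S-V\rangle+\int\xi\,d\hat\pi-\beta D(\hat\pi), \tag{2.4}$$

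where

$$\xi(\mathbf q)=\langle A(\mathbf q)-A_\pi,\hat S-S\rangle-\frac\mu4\|A(\mathbf q)-A_\pi\|^2.$$

The first term on the right of (2.4) is at most $8Km^{1/2}\|S-V\|\le C$. By the variational formula for $D$, the other two sum to at most $\beta\log\int e^{\xi/\beta}d\pi_0$.

Apply Lemma 2.1 to each sign, with $B=(A(\mathbf q)-A_\pi)/C_0$. If $C_0$ is large enough, depending only on $K$, then

$$Ee^{\xi(\mathbf q)/\beta}\le\exp\Big\{N\|A(\mathbf q)-A_\pi\|^2\Big(\frac C{C_0^2}-\frac\mu{4C_0}\Big)\Big\}\le1.$$

Jensen's inequality now gives $E\log\int e^{\xi/\beta}d\pi_0\le0$. □

The next lemma uses the following bound for symmetric $M\ne0$:

$$P(|\mathbf z'M\mathbf z|\le t)\le(2tm^{1/2}/\|M\|)^{1/2}. \tag{2.5}$$

To obtain it, diagonalize $M$ and choose an eigenvalue $\lambda$ with $|\lambda|\ge m^{-1/2}\|M\|$. Condition on the other coordinates of $\mathbf z$. The $\chi_1^2$ density is decreasing, so the conditional probability is at most $P(\chi_1^2\le2t/|\lambda|)\le(2t/|\lambda|)^{1/2}$.

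LEMMA 2.3. *Let $n\le p$, and let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n$ be sampled under $V\in\mathscr V_K$. Independently, let $H$ be uniform on the ball of radius $\tau\le cm^{-13}$ in the space of symmetric matrices with trace zero. Define $\mathbf q(H)\in\mathbb R^n$ by*

$$q_i(H)=\boldsymbol\theta_i'(V+H)^{-1}\boldsymbol\theta_i.$$

*Except on a set of signs of probability at most $C/m$, the conditional law of $\mathbf q(H)$ given the signs has a density bounded by $(2m^{13}/\tau)^n$.*

PROOF. The space of symmetric matrices with trace zero has dimension $p\le m^2$. On it, the derivative of $-\mathbf q$ at $0$ is the map $T(H)=(\langle E_i,H\rangle)_{i\le n}$, where $E_i$ is the traceless part of $V^{-1}\boldsymbol\theta_i\boldsymbol\theta_i'V^{-1}$.

Let $d_i$ be the distance from $E_i$ to the span of the other $E_j$. Since $n-1<p$, there is a traceless $B$ of norm one which is orthogonal to that span and independent of $\boldsymbol\theta_i$. Writing $\boldsymbol\theta_i=V^{1/2}\mathbf z/\|V^{1/2}\mathbf z\|$ gives

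$$d_i\ge|\mathbf z'M\mathbf z|/\mathbf z'V\mathbf z,\qquad M=V^{-1/2}BV^{-1/2},\qquad\|M\|\ge1/K.$$

By (2.5), the numerator is below $m^{-7}$ with probability at most $Cm^{-3}$. By Markov's inequality, the denominator exceeds $m^4$ with probability at most $m^{-3}$. Thus, with probability at least $1-C/m$, all $d_i\ge m^{-11}$. Since $\|\sum b_iE_i\|\ge\max_i|b_i|d_i$, all $n$ singular values of $T$ are then at least $m^{-12}$.

On the ball, the derivative of $-\mathbf q$ differs from $T$ in operator norm by at most $Cn^{1/2}\tau\le m^{-12}/2$. Hence

$$\|\mathbf q(H_1)-\mathbf q(H_2)\|\ge\tfrac12m^{-12}\|H_1-H_2\|\quad\text{whenever }H_1-H_2\perp\ker T.$$

The inverse image of a Borel set $\mathscr E\subset\mathbb R^n$ therefore meets each translate of $(\ker T)^\perp$ in a set of volume at most $(2m^{12})^n\operatorname{vol}(\mathscr E)$. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. Integration over $\ker T$ gives

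$$P\{\mathbf q(H)\in\mathscr E\mid\boldsymbol\theta_1,\dots,\boldsymbol\theta_n\}\le(2m^{12}/\tau)^n(\omega_{p-n}/\omega_p)\operatorname{vol}(\mathscr E).$$

The lemma follows because $\omega_{j-1}/\omega_j\le j^{1/2}\le m$ for $j\le p$. □

PROOF OF THEOREM 2.1. Suppose first that $n>p$. Let $\tilde V$ be $m\operatorname{ave}(\boldsymbol\theta_i\boldsymbol\theta_i')$, with its eigenvalues moved into $[1/(2K),2K]$. By Lemma 2.1, its risk is at most $C(m^2/n+1/m)\le C$. Both parts follow.

Now let $n\le p$. Draw $r_1^*,\dots,r_n^*$ from $g$, independently of the data. For $\mathbf q\in\mathscr Q=[1/(2K),2K]^n$, let $A(\mathbf q)$ be the action corresponding to

$$\hat V\big(r_1^*q_1^{-1/2}\boldsymbol\theta_1,\dots,r_n^*q_n^{-1/2}\boldsymbol\theta_n\big). \tag{2.6}$$

Let $\tilde A$ be given by Lemma 2.2, with $\pi_0$ uniform on $\mathscr Q$ and with the last $N$ signs. Let $\tilde V$ correspond to the expectation of $\tilde A$ over the $r_i^*$. This estimator is a function of the signs alone, and it involves neither $V$ nor $\rho$. Since $\ell$ is convex in $A$, $R(\tilde V,V)\le E\ell(\tilde A,V)$.

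Fix $V$ and $\rho$, and take $H$ as in Lemma 2.3 with $\tau=\min(\rho,cm^{-13})$. Condition on the first $n$ signs and the $r_i^*$, and apply Lemma 2.2 with $\pi$ equal to the law of $\mathbf q(H)$. Outside the exceptional set of Lemma 2.3,

$$D(\pi)\le n\log(4Km^{13}/\tau)\le Cn\log(m/\rho).$$

By (2.1), the exceptional set contributes at most $C$ to the risk. Therefore

$$R(\tilde V,V)\le E_HE_V\,\ell\{A(\mathbf q(H)),V\}+C(1+n/N)\log(m/\rho). \tag{2.7}$$

For fixed $H$, replace $V$ by $V+H$ both in the loss and in the law of the first $n$ signs. By (2.1) and (2.2), this changes the inner expectation by at most $Cmn\tau\le C$. After the replacement, the arguments of $\hat V$ in (2.6), with $\mathbf q=\mathbf q(H)$, are exactly a sample from (1.1) with scatter matrix $V+H$ and radial law $g$. The inner expectation is then $R_g(\hat V,V+H)$, which proves (i).

For (ii), note that given $\boldsymbol\theta$, the variable $\log\|\mathbf x\|$ is distributed as $\log r-\frac12\log(\boldsymbol\theta'V^{-1}\boldsymbol\theta)$. A translation by $h$ changes the density of $\log r$ by at most $\Lambda|h|$ in $L^1$. Together with (2.2), this bounds the total variation distance between the laws of $\mathbf x$ under $V$ and $V+H$ by $C(1+\Lambda)\|H\|$. By (2.1),

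$$R_g(\hat V,V+H)\le R_g(\hat V,V)+Cm^3(1+\Lambda)\|H\|.$$

Part (ii) follows from (i) with $\rho=\{2Km^3(1+\Lambda)\}^{-1}$. □

For $\Theta\subset\mathscr V_K$, let $\mathscr R_g(n)$ be the minimax risk over $\Theta$ for $n$ observations when $g$ is known. Let $\mathscr R_0(n)$ be the minimax risk among functions of $n$ signs, and let $\mathscr R_{\rm nor}(n)$ be $\mathscr R_g(n)$ for the normal population.

COROLLARY 2.1. *For every $\Theta\subset\mathscr V_K$ and every $g$ with $\Lambda<\infty$,*

$$\mathscr R_0(n+N)-C(1+n/N)\log(m+\Lambda)\le\mathscr R_g(n)\le\mathscr R_0(n). \tag{2.8}$$

*Let $m,n\to\infty$ with $K$ fixed, allowing $\Theta$ and $g$ to vary. Suppose that*

(a) $\mathscr R_{\rm nor}(n)/\log(m+\Lambda)\to\infty$;

(b) $\mathscr R_{\rm nor}(n')/\mathscr R_{\rm nor}(n)\to1$ *whenever* $n'/n\to1$.

*Then $\mathscr R_g(n)/\mathscr R_{\rm nor}(n)\to1$ and $\mathscr R_0(n)/\mathscr R_{\rm nor}(n)\to1$.*

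PROOF. The left inequality in (2.8) follows from Theorem 2.1(ii), and the right one is immediate. By (a), one can choose $N=o(n)$ with $(n/N)\log(m+\Lambda)=o\{\mathscr R_{\rm nor}(n)\}$. Apply (2.8) to the normal population, for which $\Lambda=O(m^{1/2})$. If $n'/n\to1$, this gives

$$\mathscr R_{\rm nor}(n')\le\mathscr R_0(n')\le\mathscr R_{\rm nor}(n'-N)+o\{\mathscr R_{\rm nor}(n)\}.$$

By (b), $\mathscr R_0(n')/\mathscr R_{\rm nor}(n)\to1$. Now apply (2.8) to $g$. □

Thus, under (a) and (b), the minimax risk does not depend on the radial law, even in its leading constant, and a distribution-free estimator attains it. Inequality (2.8) also holds for Bayes risks under any prior on $\mathscr V_K$.

To illustrate the size of the terms, consider covariance matrices whose entries decay as $|i-j|^{-\alpha-1}$. For $m\ge n$, the normal-theory minimax risk under $L_1$ has order $mn^{-(2\alpha+1)/(2\alpha+2)}$ (Cai, Zhang and Zhou (2010)). This exceeds a fixed positive power of $m$.

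The next theorem shows that the order of the additive term is exact when $N=n$, over a wide range of $n$ and $\Lambda$.

THEOREM 2.2. *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, and let $n\ge1$ and $\nu\ge m$ be integers with $(m+n)\log\nu\le cm^2$. Let $\log r$ be uniform on $[0,\nu^{-8}]$, so that $\Lambda=2\nu^8$. Then there is an estimator $\hat V$ based on $n$ observations such that, under $L_1$, every distribution-free estimator $\tilde V$ based on $2n$ observations satisfies*

$$\sup_{V\in\mathscr V_2}\{R(\tilde V,V)-R_g(\hat V,V)\}\ge c\log\nu.$$

PROOF. Consider symmetric matrices $B$ with zero diagonal and entries $\pm1$ in the $h=m(m-1)/2$ positions above it. For large $m$, at least half of them satisfy $\|B\|_{\rm op}\le3m^{1/2}$. By Hoeffding's inequality, a Hamming ball of radius $h/4$ contains at most a fraction $e^{-h/8}$ of all such matrices. If $c$ is small, greedy selection therefore gives $\nu^n$ matrices that satisfy the norm bound and have mutual Hamming distances at least $h/4$.

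Let $\Theta$ consist of the corresponding matrices $I+\gamma(\log\nu)^{1/2}B/m$, where $\gamma\le1$ is a small absolute constant. For small $c$, $\Theta\subset\mathscr V_2$. Squared distances between distinct members lie between $\frac12\gamma^2\log\nu$ and $4\gamma^2\log\nu$.

The risk of $\tilde V$ may be computed at the normal population. If $\gamma$ is small enough, the Kullback–Leibler divergences between normal samples of size $2n$ from members of $\Theta$ are at most $\frac14n\log\nu$. Fano's inequality then gives

$$\max_{V\in\Theta}R(\tilde V,V)\ge\gamma^2(\log\nu)/16.$$

Put $\varepsilon=\nu^{-8}$, and call $V_1\in\Theta$ compatible if $1\le\mathbf x_i'V_1^{-1}\mathbf x_i\le e^{2\varepsilon}$ for all $i\le n$. Let $\hat V$ be the first compatible member, or $I$ if there is none. If the true matrix $V$ is in $\Theta$, it is compatible.

For $V_1\ne V$, let $M=V^{1/2}V_1^{-1}V^{1/2}-I$. Then $\|M\|\ge1$ for large $m$, and compatibility of $V_1$ requires $|\mathbf u_i'M\mathbf u_i|\le3\varepsilon$ for all $i$. By (2.5),

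$$P(|\mathbf u'M\mathbf u|\le3\varepsilon)\le(12m^{3/2}\varepsilon)^{1/2}+P(\|\mathbf z\|^2>2m)\le\nu^{-3},$$

for large $m$ and small $c$, since the last probability is at most $e^{-m/8}$. Thus $P(\hat V\ne V)\le\nu^n\nu^{-3n}\le\nu^{-2}$, and $R_g(\hat V,V)\le1$ on $\Theta$. □

REMARK 2.1. The construction of $\tilde V$ in Theorem 2.1 uses $\hat V$ and the radial law for which $\hat V$ was designed. Its risk, however, is the same under every radial law, including those under which $\hat V$ fails. The construction requires integration over an $n$-dimensional cube, and no claim is made that it can be computed quickly.

**3. An information inequality for all radial laws.** From now on, $V$ is any positive definite matrix. The loss is

$$L_0(\hat V,V)=m^{-1}\operatorname{tr}(\hat VV^{-1})\operatorname{tr}(\hat V^{-1}V)-m=\frac1{2m}\sum_{j,l}\frac{(\lambda_j-\lambda_l)^2}{\lambda_j\lambda_l}, \tag{3.1}$$

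where the $\lambda_j$ are the eigenvalues of $\hat VV^{-1}$. This loss is affine invariant and is unchanged when either argument is multiplied by a positive scalar. For small errors, it agrees to second order with the sum of squares of the centered $\log\lambda_j$.

An estimator is called equivariant if replacing each $\mathbf x_i$ by $A\mathbf x_i$, with $A$ nonsingular, replaces $\hat V$ by a positive multiple of $A\hat VA'$.

THEOREM 3.1. *Let the radial law be arbitrary and known.*

(i) *If $n\ge m+5$, every equivariant estimator satisfies, at every $V$,*

$$EL_0(\hat V,V)\ge\Big(1-\frac2m\Big)\frac{2(p-n)}{n-m-1}.$$

(ii) *If $n\ge m+5$ and $r\equiv1$, there is an equivariant estimator $V^*$ with*

$$EL_0(V^*,V)=\frac{2(p+1-n)_+}{n-m-1}.$$

(iii) *Let $n\ge4$, and let $\mathscr K$ be a linear space of symmetric matrices which has dimension $d+1$ and contains a positive definite matrix. Every estimator satisfies*

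$$\sup_{V^{-1}\in\mathscr K}EL_0(\hat V,V)\ge\frac{4(d-n)}{n+\{n(n+m+1)\}^{1/2}}.$$

*When $d=p$, the supremum is also at least $(1-2/m)\,2(p-n)/n$.*

Part (iii) covers, for example, graphical models on arbitrary graphs. The proof rests on the behavior of a Wishart matrix after conditioning on linear functionals.

CONDITION 3.1. The set $\Omega$ of positive definite matrices in some $k$-dimensional affine space of symmetric matrices, $k\ge1$, is nonempty and bounded. The random matrix $G$ has density $f(G)\propto|G|^a\exp(-\langle D,G\rangle)$ on $\Omega$, where $a\ge2$ and $D$ is symmetric.

Under this condition, write

$$\bar G=EG,\qquad\check G=E(G^{-1}),\qquad\kappa=1+\frac{m+1}{2a},$$

and let $\kappa_1,\dots,\kappa_m$ be the eigenvalues of $\bar G\check G$. Note that $f(G)\|G^{-1}\|^2$ is bounded on $\Omega$, so $G^{-1}$ has finite second moments.

LEMMA 3.1. *Under Condition* 3.1, $\langle a\check G-D,G\rangle$ *is constant on $\Omega$, and*

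$$\sum_j(\kappa_j-1)=k/a,\qquad1\le\kappa_j\le\kappa. \tag{3.2}$$

PROOF. Use coordinates $G=G_0+\sum_{j\le k}t_jN_j$, and let $\partial_j=\partial/\partial t_j$. The density vanishes on the boundary of $\Omega$, and $\partial_j\log f=\langle aG^{-1}-D,N_j\rangle$. Integrating $\partial_jf$ proves the first statement. The divergence theorem for the vector field $f(G)(G-\bar G)$ gives

$$0=k+E\langle aG^{-1}-D,G-\bar G\rangle=k+a\{m-\operatorname{tr}(\bar G\check G)\},$$

which is the identity in (3.2).

For the inequalities, first restrict $f$ to $\Omega_\varepsilon=\{G\in\Omega:|G|>\varepsilon\}$ and renormalize. Since $\log|G|$ is strictly concave, $\Omega_\varepsilon$ is a smooth convex domain for small $\varepsilon$. Until the last step, expectations, $\bar G$ and $\check G$ refer to the restricted law. For $\mathbb R^m$-valued functions $U$, define

$$\mathscr DU=(fG)^{-1}\sum_j\partial_j(fG\,\partial_jU)=\sum_j(\partial_j^2U+\Gamma_j\partial_jU),$$

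where $\Gamma_j=G^{-1}N_j+(\partial_j\log f)I$.

Fix $\mathbf w\in\mathbb R^m$ and put $F=(G^{-1}-\bar G^{-1})\mathbf w$. Then $E(GF)=\mathbf 0$, and

$$v:=E(F'GF)=\mathbf w'(\check G-\bar G^{-1})\mathbf w\ge0. \tag{3.3}$$

Because $E(GF)=\mathbf 0$, the equation $\mathscr DU=F$ with zero normal derivative has a solution, by the Lax–Milgram theorem. The principal part of $\mathscr D$ is the Laplacian, so $U$ is smooth up to the boundary. Write $U_j=\partial_jU$. Integration by parts gives

$$v=-\sum_jE(U_j'G\,\partial_jF)=E(\mathbf b'G^{-1/2}\mathbf w),\qquad\mathbf b=G^{-1/2}\sum_jN_jU_j. \tag{3.4}$$

Next substitute $\partial_lF=\mathscr DU_l+\sum_j(\partial_l\Gamma_j)U_j$ in the middle expression of (3.4), and integrate by parts again. With $\mathbf n$ the outer unit normal,

$$v=\sum_{j,l}E\{(\partial_jU_l)'G\,\partial_jU_l\}-\int_{\partial\Omega_\varepsilon}f\sum_{j,l}n_jU_l'G\,\partial_jU_l-\sum_{j,l}E\{U_l'G(\partial_l\Gamma_j)U_j\}. \tag{3.5}$$

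The first term is nonnegative. For the second, let $U^\alpha$ denote the components of $U$; their gradients are tangent to the boundary. Differentiating $\mathbf n'\nabla U^\alpha=0$ along $\nabla U^\beta$ shows that the second term, including its sign, equals

$$\int_{\partial\Omega_\varepsilon}f\sum_{\alpha,\beta}G_{\alpha\beta}\,\mathrm{II}(\nabla U^\alpha,\nabla U^\beta),$$

where $\mathrm{II}$ is the second fundamental form. This is nonnegative by convexity.

For the third term,

$$-\partial_l\Gamma_j=G^{-1}N_lG^{-1}N_j+a\operatorname{tr}(G^{-1}N_lG^{-1}N_j)I.$$

So that term, including its sign, equals $E(\|\mathbf b\|^2+a\|T\|^2)$, where $T$ is the three-way array

$$T_{\alpha\beta\gamma}=\sum_j(G^{-1/2}N_jG^{-1/2})_{\alpha\beta}(G^{1/2}U_j)_\gamma.$$

This array is symmetric in its first two indices, and $b_\alpha=\sum_\beta T_{\alpha\beta\beta}$. Hence $\|\mathbf b\|^2$ is the inner product of $T$ with the array $\frac12(b_\alpha\delta_{\beta\gamma}+b_\beta\delta_{\alpha\gamma})$, whose squared norm is $\frac12(m+1)\|\mathbf b\|^2$. It follows that $\|T\|^2\ge2\|\mathbf b\|^2/(m+1)$. Thus (3.5) gives

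$$E\|\mathbf b\|^2\le\frac{m+1}{2a+m+1}\,v=(1-\kappa^{-1})v.$$

By (3.4) and the Cauchy–Schwarz inequality, $v\le(1-\kappa^{-1})\mathbf w'\check G\mathbf w$. With (3.3), this says that $\bar G^{-1}\le\check G\le\kappa\bar G^{-1}$ in the ordering of symmetric matrices. Letting $\varepsilon\to0$ completes the proof. □

LEMMA 3.2. *Assume Condition* 3.1, *with $\operatorname{tr}(G)=m$ on $\Omega$, and let $X=\operatorname{tr}(G^{-1})-m$. Then*

$$EX\ge\frac ka\Big\{1-\Big(1-\frac k{p+1}\Big)\frac{\kappa^{1/2}-1}{\kappa^{1/2}+1}\Big\}\ge\frac{2k}{a(\kappa^{1/2}+1)} \tag{3.6}$$

*and*

$$\operatorname{var}(X)\le\{(EX)^2+4EX\}/(a-1). \tag{3.7}$$

PROOF. The singular values of $\bar G^{1/2}\check G^{1/2}$ are the $\kappa_j^{1/2}$. Hence

$$\Big(\sum_j\kappa_j^{1/2}\Big)^2\le\operatorname{tr}(\bar G)\operatorname{tr}(\check G)=m(EX+m).$$

By (3.2), $\kappa_j^{1/2}-1\ge(\kappa_j-1)/(\kappa^{1/2}+1)$, and so

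$$EX\ge m^{-1}\Big\{m+\frac k{a(\kappa^{1/2}+1)}\Big\}^2-m.$$

Expanding and using $ma(\kappa-1)=p+1$ gives (3.6).

The inequality of Brascamp and Lieb (1976) states that, for a density $e^{-\varphi}$ on a convex domain with $\nabla^2\varphi$ positive definite, $\operatorname{var}(X)\le E\{\nabla X'(\nabla^2\varphi)^{-1}\nabla X\}$. Here the Hessian in a direction $N$ is $a\|G^{-1/2}NG^{-1/2}\|^2$. Since $X=\operatorname{tr}(G+G^{-1}-2I)$ on $\Omega$, its derivative in that direction is $\langle G-G^{-1},G^{-1/2}NG^{-1/2}\rangle$. Therefore

$$a\operatorname{var}(X)\le E\|G-G^{-1}\|^2\le E(X^2+4X).$$

The last step applies $(\lambda-\lambda^{-1})^2=y^2+4y$, with $y=\lambda+\lambda^{-1}-2\ge0$, to the eigenvalues of $G$. Rearranging gives (3.7). □

PROOF OF THEOREM 3.1. (i) Assume $n<p$, since otherwise there is nothing to prove. By equivariance, take $V=I$. Write $\mathbf x_i=r_i\mathbf y_i/s_i^{1/2}$, where the $\mathbf y_i$ are independent standard normal vectors and $s_i=\mathbf y_i'\mathbf y_i$. Let

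$$W=\sum_i\mathbf y_i\mathbf y_i',\qquad\mathbf e_i=W^{-1/2}\mathbf y_i,\qquad a=\tfrac12(n-m-1).$$

By the polar decomposition of a normal matrix, $W$ is independent of the collection $(\mathbf e_i,r_i)_{i\le n}$. Its density is proportional to $|W|^a\exp\{-\operatorname{tr}(W)/2\}$. Given the $\mathbf e_i$, each $s_i=\mathbf e_i'W\mathbf e_i$ is a linear functional of $W$.

By equivariance, $\hat V$ is proportional to $W^{1/2}BW^{1/2}$, where $B$ is the value of the estimator at the points $r_i\mathbf e_i/s_i^{1/2}$. Thus

$$L_0(\hat V,I)=m^{-1}\operatorname{tr}(BW)\operatorname{tr}(B^{-1}W^{-1})-m. \tag{3.8}$$

Condition on all the $r_i$, $\mathbf e_i$ and $s_i$, which fixes $B$, and then on $\operatorname{tr}(BW)$. This imposes at most $n+1$ linear constraints on $W$, which lies in a space of dimension $p+1$. The conditional law of

$$G=mB^{1/2}WB^{1/2}/\operatorname{tr}(BW)$$

therefore satisfies the hypotheses of Lemma 3.2 with $k\ge p-n$, and (3.8) equals $X$. Moreover,

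$$\frac{\kappa^{1/2}-1}{\kappa^{1/2}+1}\le\frac{\kappa-1}{\kappa+3}=\frac{m+1}{8a+m+1}\le\frac{m+1}{n+1},\qquad1-\frac k{p+1}\le\frac{n+1}{p+1}. \tag{3.9}$$

The product of these two bounds is $2/m$. By (3.6), the conditional expectation of the loss is at least $(1-2/m)(p-n)/a$.

(ii) Let $\Omega_{\mathbf x}$ be the set of positive definite $G$ such that $\mathbf x_i'G\mathbf x_i=1$ for all $i$. It is bounded when the sample spans $\mathbb R^m$, and it contains $V^{-1}$ when $r\equiv1$. Define

$$V^*=\int_{\Omega_{\mathbf x}}G^{-1}|G|^a\,dG\Big/\int_{\Omega_{\mathbf x}}|G|^a\,dG,$$

where $dG$ is Lebesgue measure on the affine hull. If $\Omega_{\mathbf x}$ is empty, use the sample covariance matrix. This estimator is equivariant.

A nonzero quadratic form vanishes at $\mathbf x$ with probability zero. So $\Omega_{\mathbf x}$ has dimension $k=(p+1-n)_+$ almost surely. If $k=0$, then $V^*=V$.

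If $k\ge1$, use the representation in (i), conditioning only on the $\mathbf e_i$ and $s_i$. Since $\sum\mathbf e_i\mathbf e_i'=I$, the trace of $W$ is fixed at $\sum s_i$. Hence $W$ satisfies Condition 3.1 with $D=0$, and $B$ is the conditional expectation of $W^{-1}$. By Lemma 3.1, $\operatorname{tr}(BW)$ is conditionally constant and equal to $m+k/a$. The conditional expectation of $\operatorname{tr}(B^{-1}W^{-1})$ is $m$. So (3.8) has expectation $k/a$.

(iii) Assume $n<d$. Give $W=V^{-1}$ the prior density proportional to $\exp\{-\operatorname{tr}(W)/2\}$ on the positive definite part of $\mathscr K$. Write $\mathbf x_i=r_i\mathbf y_i/s_i^{1/2}$, where now $\mathbf y_i\sim N(\mathbf 0,V)$ and $s_i=\mathbf y_i'W\mathbf y_i$. Given the $r_i$ and $\mathbf y_i$, the density of $W$ is proportional to

$$|W|^{n/2}\exp\Big\{-\tfrac12\Big\langle I+\sum_i\mathbf y_i\mathbf y_i',\,W\Big\rangle\Big\}.$$

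The loss is the right side of (3.8) with $B=\hat V$. Condition further on the $s_i$ and then on $\operatorname{tr}(BW)$. Lemma 3.2 applies with $a=n/2$ and $k\ge d-n$. The last bound in (3.6) gives the first assertion for the Bayes risk, and hence for the supremum. When $d=p$, (3.9) remains valid and gives the second. □

**4. The efficiency of Tyler's estimator.** In this section $m\to\infty$, and both $n$ and the radial law may depend on $m$. The laws of the losses below do not depend on $V$.

THEOREM 4.1. *Suppose $\limsup m/n<1$, and let $V_n$ be defined by* (1.2).

(i) *For every sequence of radial laws, every sequence of equivariant estimators $\hat V$ and every $\varepsilon>0$,*

$$P\{L_0(\hat V,V)\ge(1-n/p-\varepsilon)L_0(V_n,V)\}\to1.$$

(ii) *If $r\equiv1$, then $L_0(V^*,V)/L_0(V_n,V)-(1-n/p)_+\to0$ in probability.*

PROOF. Take $V=I$ and use the notation of the proof of Theorem 3.1(i). Note that $a\to\infty$. Let $S_n=W/n$. The matrix $G=mW/\operatorname{tr}(W)$ satisfies the hypotheses of Lemma 3.2 with $k=p$, and $\bar G=I$ by orthogonal invariance. By (3.2), $EL_0(S_n,I)=p/a$. By (3.7), $(a/p)L_0(S_n,I)\to1$ in probability.

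Tyler's estimator takes the same value on the $\mathbf x_i$ as on the $\mathbf y_i$, and it is known that

$$\|V_n-S_n\|_{\rm op}=o_P\{(m/n)^{1/2}\}. \tag{4.1}$$

When $m/n\to0$, this follows from Theorem 5.4 of Dümbgen (1998); see Proposition 1 of Frahm and Glombek (2012). When $m/n$ has a limit in $(0,1)$, it is Theorem 2.3 of Zhang, Cheng and Singer (2016), whose proof is corrected by Romanov, Kur and Nadler (2023). The general case follows by passing to subsequences.

The standard bounds for Wishart matrices give $\|S_n-I\|_{\rm op}=O_P\{(m/n)^{1/2}\}$ and $\|S_n^{-1}\|_{\rm op}=O_P(1)$. By (4.1) and Weyl's inequality, replacing $S_n$ by $V_n$ changes each summand in (3.1) by $o_P(m/n)$, uniformly. The loss thus changes by $o_P(m^2/n)$, and so

$$(a/p)L_0(V_n,I)\to1\quad\text{in probability}. \tag{4.2}$$

For (i), it suffices to consider $n/p\le1-\varepsilon$. Condition as in the proof of Theorem 3.1(i). The conditional mean of the loss is at least $(1-2/m)(p-n)/a$. By (3.7), the ratio of its conditional variance to its squared conditional mean is $O\{1/a+1/(p-n)\}$, which tends to zero. Chebyshev's inequality and (4.2) give (i).

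For (ii), let $Y=(a/p)L_0(V^*,I)-(1-n/p)_+$. Theorem 3.1(ii) gives $EY\to0$. The negative part of $Y$ is bounded by one, and it tends to zero in probability by (i) and (4.2). Hence $E|Y|\to0$, and (4.2) completes the proof. □

REMARK 4.1. Suppose $m\to\infty$ and $\limsup m/n<1$. If $n/m^2\to0$, no equivariant estimator improves on the loss of $V_n$ by a fixed fraction along any sequence of elliptical populations, even with knowledge of the radial law. If $n/m^2$ does not tend to zero, $V^*$ gives such an improvement along a subsequence when $r\equiv1$. Thus $n=o(m^2)$ is exactly the range in which Tyler's "most robust" estimator is also efficient at every elliptical population.
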